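# Adaptive Convex Clustering of Generalized Linear Models When the Clustering Features Are Also Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In segmented pricing models, the variables that determine which quotes are neighbors often enter the regression as well. We ask whether convex clustering of generalized linear models still recovers the segment coefficients in this case. It can fail even when its predictions are consistent. With one binary or Gaussian response per grid point, bounded coefficients, and a penalty above an explicit noise level, the conventional method is inconsistent for every two-piece broken line in one of the features. For features with finitely many levels, on any connected graph, a change of units makes the adaptive iteration started from the conventional fit miss the slope differences in every round. For two segments on a chain, under a spacing condition, we find the exact threshold at which reweighting overcomes this failure. For a kink at $c\neq0$ and a fine, fixed, equally spaced design on $[-R,R]$, the threshold approaches $(1+|c|)^2=2R$. With finitely many levels and connected segments that contain enough of them, different starting weights restore the oracle property for almost all coefficients.

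**KEYWORDS:** Adaptive weight; Network lasso; Oracle property; Segmented regression; Shrinkage

## 1. Introduction

A seller of customized products wants to know which customers behave alike and how each group responds to the terms of a quote. Chu, Jiang, Xue, and Deng (2020) address both tasks by giving each observation its own generalized linear model (GLM) and fusing the coefficients of observations with similar clustering features. To reduce the resulting shrinkage, they repeatedly divide each penalty weight by the current distance between the two coefficient vectors. They state that, under regularity conditions, the method recovers the segments and estimates their coefficients efficiently.

Their formulation allows the clustering features to be chosen from the predictors. In their simulations the two sets are disjoint, but in their pricing application, grade and deal size play both roles. The distinction matters because neighbors have nearly the same deal size. Locally, a change in the deal-size slope can therefore be offset by a change in the intercept. We ask whether the segments can still be recovered, and whether adaptive weights help.

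Convex clustering (Hocking et al. 2011; Lindsten, Ohlsson, and Ljung 2011) was extended to general losses by Hallac, Leskovec, and Boyd (2015). Existing guarantees for this extension assume network compatibility conditions (Jung 2019; Jung and Tran 2019) or strictly convex node losses (Yagishita and Gotoh 2020). Guarantees for adaptive weights start from an accurate initial estimate, after which one or two rounds suffice (Zou 2006; Zou and Li 2008; Fan, Xue, and Zou 2014). In our setting the node losses are flat in some directions, and the initial estimate can be inconsistent. Iterated reweighting was studied by Candès, Wakin, and Boyd (2008) and applied to segmentation by Ohlsson, Ljung, and Boyd (2010).

The closest earlier work concerns overparameterized total variation in imaging (Nir, Bruckstein, and Kimmel 2008), where the coefficients of local linear models are penalized. Poor recovery of these coefficients was reported by Shem-Tov et al. (2013). Giryes, Elad, and Bruckstein (2015) noted the absence of recovery guarantees and turned to $\ell_0$ methods, for which they bounded the error in the fitted signal. Thus the possibility of failure is known. To our knowledge, neither its size nor the effect of iterated reweighting has been determined.

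This article makes three contributions.

First, we identify a shrinkage of the conventional estimator that persists as the sample grows. For a broken line on a grid, under the conditions of Theorem 1, at most a fraction $\sin\omega<1$ of the true contrast survives, where $\omega$ is an explicit angle.

Second, for features with finitely many levels, we analyze all rounds of the adaptive iteration started from the conventional fit. On every connected graph, it fails in suitable units whenever the true slopes differ. For two segments on a chain satisfying a spacing condition, we give a necessary and sufficient condition for it to succeed.

Finally, again with finitely many levels, we give starting weights that yield the oracle property in all units under a generic identifiability condition.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the new starting weights, Section 5 an example, and Section 6 the limitations. All proofs appear in the supplementary materials that follow.

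## 2. Review of the Adaptive Convex Clustering Approach

Let nodes $j=1,\dots,M$ have distinct feature vectors $v_j\in\mathbb R^d$ that affinely span $\mathbb R^d$. They are joined by a connected graph $\mathcal E$ with prespecified weights $w_e>0$. The $N$ responses are independent and follow a canonical GLM with known dispersion, whose cumulant function is finite on $\mathbb R$ with positive second derivative. Observation $i$ at node $j$ has natural parameter
$$a_j+g_j^Tv_j+\alpha_j^Tx_i ,$$
where the bounded, nonrandom vector $x_i$ holds any other predictors, such as price. It may be absent.

Write $\beta_j=(a_j,g_j,\alpha_j)$. The negative log-likelihood $L_N$ depends on $\beta$ only through
$$\eta=Z\beta,\qquad \eta_j=(a_j+g_j^Tv_j,\ \alpha_j).$$
The true coefficients $\beta_j^*$ take distinct values $b_1,\dots,b_K$ on the $K$ segments, and $\eta^*=Z\beta^*$. An edge is *inner* if both ends lie in one segment.

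For $e=\{j,k\}$, put $\ell_e(\beta)=\|\beta_j-\beta_k\|_2$. Given lengths $\ell_e\ge0$, define
$$P_\ell(\beta)=\sum_{e\in\mathcal E}w_e\frac{\ell_e(\beta)}{\ell_e},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$. We write $P$ when all $\ell_e=1$. Iteration (4) of Chu et al. (2020) is
$$\hat\beta^{(t+1)}\in\operatorname*{argmin}_\beta\ L_N(Z\beta)+\lambda P_{\ell^{(t)}}(\beta),\qquad \ell^{(t+1)}_e=\ell_e(\hat\beta^{(t+1)}).\tag{1}$$
Each round is solved exactly, and any minimizer may be chosen. Except in Section 4, we take $\ell^{(0)}_e=1$, so round 1 is conventional convex clustering.

Section 3.1 has one observation per node. Elsewhere, observations with equal features share a node, and we assume the following.

**Condition (R).** The nodes, graph, weights, and true coefficients are fixed. Each node receives a positive limiting fraction of the observations, and the empirical distribution of its $x_i$ converges to one with nonsingular covariance. Moreover, $\lambda\to\infty$ and $\lambda/\sqrt N\to0$.

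This is the tuning range in Theorem 1 of Chu et al. (2020). Let $\hat\beta^{\rm or}$ be the maximum likelihood estimator with the segments known. A set of rounds has the *oracle property* if, with probability tending to one, all of them cluster the nodes exactly into the true segments, and $\sup_t\|\hat\beta^{(t)}-\hat\beta^{\rm or}\|=o_P(N^{-1/2})$ over these rounds.

## 3. Convex Clustering With Features Among the Predictors

### 3.1. A Shrinkage Problem That Does Not Vanish

Let $s_j\in[s_-,s_+]$ be the first coordinate of $v_j$. A *broken line* with kink $c\in(s_-,s_+)$ has segments $\{s_j<c\}$ and $\{s_j\ge c\}$, with
$$b_1-b_2=\tau(c,-1,0,\dots,0),\qquad \tau\ne0 .$$
The slope in the first feature changes at $c$, while the linear predictor stays continuous. Put $\Delta=\|b_1-b_2\|$ and
$$\omega=\min\{\arctan c-\arctan s_-,\ \arctan s_+-\arctan c\}.$$
The two angles sum to less than $\pi$, so $\omega<\pi/2$ whatever the units and origin of the feature. Let $W$ be the maximum over $u$ of the total weight of edges joining $\{s_j<u\}$ to $\{s_j\ge u\}$.

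**Theorem 1.** Consider logistic or Gaussian regression with one observation per node, uniformly bounded predictors, and a fixed broken line. Restrict each $\beta_j$ to a fixed ball about the origin of radius at least $\max_k\|b_k\|+\Delta$. Suppose that $w_e\ge1$, $1\le W\le N$, and $\lambda/\{(N/W)^{1/3}\log N\}\to\infty$.

1. The mean squared error of the fitted natural parameters in round 1 is $O_P(\lambda W/N)$, and
$$P(\hat\beta^{(1)})\le\{\sin\omega+o_P(1)\}\,\Delta W .$$
2. Suppose the nodes form an equally spaced $n\times\dots\times n$ grid in a fixed box with first side $[s_-,s_+]$, and adjacent nodes are joined with unit weights. Then $P(\beta^*)=\Delta W$ and
$$\frac1N\sum_j\|\hat\beta_j^{(1)}-\beta_j^*\|\ge\pi_0(1-\sin\omega)\Delta-o_P(1),$$
where $\pi_0$ is the volume fraction of the smaller segment.

On a planar grid $W=\sqrt N$. Throughout the range $N^{1/6}\log N\ll\lambda\ll\sqrt N$, the predictions are therefore consistent and the coefficients are not.

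### 3.2. The Adaptive Iteration on a General Graph

Reweighting can remove a shrinkage that is already small. The next result shows that it need not remove this one, however long it runs.

**Theorem 2.** Assume (R). Run (1) with $\epsilon v_j$ in place of $v_j$ as predictors, keeping the graph and weights, and convert the fitted slopes back to the original units. There are constants $C,\epsilon_0>0$, depending only on the features, the weighted graph, and $\beta^*$, such that for every fixed $\epsilon\in(0,\epsilon_0)$,
$$\Pr\Big\{\sup_{t\ge1}\max_{j,k}\|\hat g_j^{(t)}-\hat g_k^{(t)}\|\le C\epsilon\Big\}\to1,\qquad \sup_{t\ge1}\|Z\hat\beta^{(t)}-\eta^*\|=o_P(1).$$

Hence, whenever two segments have different slopes in the clustering features, there are units in which no rule for choosing the round is consistent. This holds for any number and shape of segments, even if every segment has nonsingular Fisher information. The regularity conditions behind an oracle theorem for (1) must therefore go beyond conditions on the true segment models.

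### 3.3. An Exact Threshold for Consistency

We now determine when the failure occurs on a chain. Let $d=1$ and $v_1<\dots<v_M$, and join consecutive nodes with unit weights. The segments are $\{1,\dots,m\}$ and $\{m+1,\dots,M\}$. They share $\alpha$, and their intercepts and slopes differ by $(\delta_a,\delta_g)$, a vector of length $\Delta$. The two regression lines need not meet at the boundary.

Put $\theta_j=\arctan v_j$ and $h_j=\theta_{j+1}-\theta_j$ for $j<m$. Define $h_m\in[0,\pi/2]$ by
$$\sin h_m=\frac{|\delta_a+\delta_gv_m|}{\Delta\sqrt{1+v_m^2}},$$
and let
$$\omega=h_1+\dots+h_m,\qquad \kappa=\max_{j\le m}\,(2j-1)\sin h_j .$$

**Condition (C).** We have $m\ge3$, $h_m>0$, $h_1\le\dots\le h_{m-1}$, and $\theta_{m+1}-\theta_1<\theta_M-\theta_{m+1}$.

The last two requirements hold when the levels are equally spaced and symmetric about zero, with $v_{m+1}<0$.

**Theorem 3.** Assume (R) and (C).

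1. Round 1 is consistent if and only if $\omega\ge\pi/2$. Otherwise, $P(\hat\beta^{(1)})\to\Delta\sin\omega$ and $\|\hat\beta_1^{(1)}-b_1\|\to\Delta\cos\omega$ in probability.
2. If $\kappa\le1$, then $\omega<\pi/2$, and for every fixed $t$,
$$\min_{j\le m}\|\hat\beta_j^{(t)}-b_1\|\ge\Delta\tan\Big(\frac\pi4-\frac\omega2\Big)-o_P(1).\tag{2}$$
If $\kappa<1$, the same bound holds for the infimum over all $t\ge1$.
3. If $\kappa>1$, there is a finite $t_0$, independent of $N$, such that every fixed round $t\ge t_0$ is consistent at all nodes except possibly node $m$. If also $h_m\ge h_{m-1}$, the rounds $t\ge t_0+2$ have the oracle property.
4. For every $t$, there are designs with $\kappa>1$ in which round $t$ is inconsistent at all nodes $j\le m$.

Reweighting can thus reach the oracle estimator from an inconsistent start, but no fixed number of rounds suffices for all designs in which it does so. The threshold has a simple form for broken lines.

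**Corollary 1.** Let the chain have $M$ equally spaced levels from $-R$ to $R$. Let the truth be a broken line with $0<|c|<R$, assigning any node at the kink to the longer segment. For every sufficiently large fixed $M$, under (R), round 1 is inconsistent. Moreover:

- If $(1+|c|)^2>2R$, the estimates on the shorter segment stay bounded away from the truth in all rounds, with probability tending to one.
- If $(1+|c|)^2<2R$, every sufficiently late fixed round is consistent at all nodes but at most one.

## 4. The Algorithm With Affine-Invariant Starting Weights

The failures above depend on how the iteration starts. A better start checks whether the two ends of an edge fit a common affine function together with a few other nodes.

Call a set $Q$ of nodes a *circuit* if its feature vectors form a minimal affinely dependent set. A circuit has at most $d+2$ nodes; three collinear nodes are an example. Up to sign, there is a unique unit vector $\mu^Q$ with $\sum_{j\in Q}\mu_j^Q(1,v_j)=0$, and none of its entries is zero.

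Let $\eta_{j1}$ be the first coordinate of $\eta_j$, and let $\tilde\eta$ be the unpenalized minimizer of $L_N$. Define
$$R_Q(\eta)=\Big|\sum_{j\in Q}\mu_j^Q\eta_{j1}\Big|,\qquad \ell_e^{(0)}=\min\Big\{1,\ \min_{Q\supset e}R_Q(\tilde\eta)\Big\},\tag{3}$$
where an empty minimum is infinite. These lengths involve at most $M^{d+2}$ circuits and are unchanged by invertible affine transformations of the features.

**Theorem 4.** Assume (R). Suppose that each segment is connected and its features affinely span $\mathbb R^d$, and that each inner edge belongs to a circuit inside its segment. Suppose also that $R_Q(\eta^*)>0$ for every circuit meeting more than one segment, which holds for Lebesgue-almost every $(b_1,\dots,b_K)$. Then, started from (3), the rounds $t\ge1$ have the oracle property, whatever the units and origin of the features.

A connected segment with at least $d+2$ nodes in general position meets the geometric conditions.

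## 5. Numerical Illustration

Take the 21 levels $-2,-1.8,\dots,2$ and a broken line with kink $c=-1.1$. Then $m=5$, $\omega\approx0.274$, and $\kappa\approx0.521$. By Theorem 3, conventional convex clustering retains about 27% of the true contrast in the limit. With probability tending to one, the error at each of the first five levels exceeds $0.75\Delta$ in every adaptive round. Since the kink is not a level, Theorem 4 applies, and one round started from (3) has the oracle property.

Standardizing the feature does not prevent the problem. A centered uniform feature with unit variance has $R=\sqrt3$, and Corollary 1 gives failure when $|c|>12^{1/4}-1\approx0.861$. This includes every broken line whose shorter piece covers at most a quarter of the range. If the feature is scaled to $[-1/2,1/2]$, failure occurs for every $c\neq0$.

## 6. Discussion

When clustering features are also predictors, many coefficient configurations give identical fitted values, and the penalty alone chooses among them. Its choice can be wrong by an amount that more data do not reduce. Good predictive performance is therefore not evidence that the fitted segments are correct.

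Only Theorem 1 allows one observation per feature value, and it concerns round 1. The results on reweighting assume finitely many levels, and the exact threshold is for two segments on a chain. We have not determined the behavior of later rounds with continuous features, and we make no claim about the particular pricing data of Chu et al. (2020).

## Supplementary Materials

The letters $C$ and $c_0$ denote positive constants that do not depend on $N$ or on the round.

### S.1. Proof of Theorem 1

*A cheaper representation of the truth.* By symmetry, suppose that $\omega=\arctan c-\arctan s_-$. Since $\omega<\pi/2$, we have $1+ss_->0$ on $[s_-,c]$. Define
$$\beta_j^\circ=b_2+f(s_j)(1,s_-,0,\dots,0),$$
where $f(s)=\tau(c-s)/(1+ss_-)$ for $s<c$ and $f(s)=0$ otherwise. Then $Z\beta^\circ=\eta^*$, and $f$ is continuous and monotone. Writing each edge difference as an integral of $f'$ gives
$$P(\beta^\circ)\le W\sqrt{1+s_-^2}\,|f(s_-)|=W\frac{|\tau|(c-s_-)}{\sqrt{1+s_-^2}}=W\Delta\sin\omega .$$
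Also $\|\beta_j^\circ-b_2\|\le\Delta$, so $\beta^\circ$ is feasible.

*The noise.* Let $z_j$ be the full predictor vector and $\varepsilon_j$ the centered response. Put $\xi=\hat\beta^{(1)}-\beta^*$ and $\delta_j=z_j^T\xi_j$. The natural parameters lie in a fixed compact interval, so
$$L_N(\eta^*)-L_N(Z\hat\beta^{(1)})\le\sum_j\varepsilon_j\delta_j-2c_0\sum_j\delta_j^2 .$$

Following Padilla et al. (2018), order the nodes by a depth-first search of a spanning tree. The search crosses each tree edge at most twice, so the variation of $\xi$ along this order is at most $2P(\xi)$. Put $A=(N/W)^{1/3}$, and split the order into at most $2AW$ consecutive blocks of size at most $\lceil A^2\rceil$.

Sub-Gaussian tail bounds and a union bound show that, with probability tending to one, the following hold in every block:

- Every sum of $\varepsilon_jz_j$ over a final stretch of the block has norm at most $CA\sqrt{\log N}$.
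- The projection of the noise onto the column space of the block's design has norm at most $C\sqrt{\log N}$.

Fix a block $Q$. Let $V_Q$ be the variation of $\xi$ in it, and let $\bar\delta_j=z_j^T\xi_{j_0}$, where $j_0$ is its first node. Summation by parts gives
$$\sum_Q\varepsilon_j(\delta_j-\bar\delta_j)\le CA\sqrt{\log N}\,V_Q .$$
The projection bound gives
$$\sum_Q\varepsilon_j\bar\delta_j\le C\sqrt{\log N}\Big\{\Big(\sum_Q\delta_j^2\Big)^{1/2}+CAV_Q\Big\}.$$
Summing over blocks, we obtain
$$\sum_j\varepsilon_j\delta_j\le c_0\sum_j\delta_j^2+CAW\log N+CA\sqrt{\log N}\,P(\xi).$$

*Conclusion.* We have $P(\xi)\le P(\hat\beta^{(1)})+\Delta W$ and $A\log N=o(\lambda)$. Comparing the objective at $\hat\beta^{(1)}$ and at $\beta^\circ$ therefore yields
$$c_0\sum_j\delta_j^2+\{1-o(1)\}\lambda P(\hat\beta^{(1)})\le\lambda W\{\Delta\sin\omega+o(1)\}.$$
This proves part 1.

The grid has $W=n^{d-1}$ rows parallel to the first axis. In each row, form $\{\pi_0+o(1)\}n$ disjoint pairs with one node from each segment. If $\hat\beta^{(1)}$ has variation $V$ along the row, the two errors in each pair sum to at least $\Delta-V$. Summing over pairs and rows and using part 1 proves part 2. ∎

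### S.2. Two Lemmas Under Condition (R)

On any fixed ball about $\eta^*$, the Hessian of $L_N$ is nonrandom and has eigenvalues between $c_0N$ and $CN$ for large $N$. The score at $\eta^*$ is $O_P(\sqrt N)$. Hence, with probability tending to one, $\tilde\eta$ exists and
$$\|\tilde\eta-\eta^*\|\le u_N:=\lambda^{1/4}N^{-1/2}.$$
All remaining arguments are deterministic and apply to any sequence of data sets satisfying this inequality. Writing $D(\eta)=L_N(\eta)-L_N(\tilde\eta)$, we have by convexity
$$D(\eta^*)\le CNu_N^2=o(\lambda),\qquad D(\eta)\ge c_0N\min\{\|\eta-\tilde\eta\|,\|\eta-\tilde\eta\|^2\}.\tag{4}$$
In particular, $D(\eta)\le C\lambda$ forces $\eta\to\eta^*$.

Connectedness and affine spanning imply that $\|Z\beta\|+P(\beta)$ is a norm, so the minimizers in (1) exist. Let $\mathcal F=\{\beta:Z\beta=\eta^*\}$. We call the minimization of $P_\ell$ over $\mathcal F$ the *noise-free problem*.

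**Lemma 1.** Let $\ell^N\to\ell$ in $[0,\infty)^{\mathcal E}$. Suppose that the noise-free problem for $\ell$ has a finite value and a unique solution $\beta^+$. Then any minimizers $\hat\beta$ of $L_N(Z\beta)+\lambda P_{\ell^N}(\beta)$ converge to $\beta^+$.

*Proof.* Edges with $\ell_e=0$ have $\ell_e(\beta^+)=0$. Therefore
$$D(Z\hat\beta)/\lambda+P_{\ell^N}(\hat\beta)\le D(\eta^*)/\lambda+P_{\ell^N}(\beta^+)\to P_\ell(\beta^+).$$
So $Z\hat\beta\to\eta^*$ and $\hat\beta$ is bounded. The map $(\ell,\beta)\mapsto P_\ell(\beta)$ is lower semicontinuous, so every limit point solves the noise-free problem. ∎

**Lemma 2.** Suppose that each segment is connected and its features affinely span $\mathbb R^d$. Suppose that, for some fixed $t$, the lengths $\ell^{(t)}_e$ tend to zero on inner edges and are at least $\sigma>0$ on the others. Then the rounds from $t+2$ on have the oracle property. If the inner lengths are $O(u_N)$, this holds from round $t+1$ on.

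*Proof.* We may assume that $\sigma$ is at most half the smallest distance between the $b_k$.

*Step 1.* We claim that there are $\epsilon,C>0$ with the following property. Suppose the inner lengths are at most $\epsilon$, the others are at least $\sigma$, and $\beta$ minimizes $P_\ell$, with finite value, among configurations with the same $Z\beta$. Then
$$\|\beta-\beta^*\|\le C\|Z\beta-\eta^*\|.\tag{5}$$

Otherwise there is a sequence of such pairs $(\ell,\beta)$, with inner lengths tending to zero, along which $(\beta-\beta^*)/\|\beta-\beta^*\|\to\xi\ne0$ and $Z\xi=0$. By affine spanning, $\xi$ is not constant on every segment, so $\xi_j\neq\xi_k$ on some inner edge.

On every such edge, $\beta_j-\beta_k$ is eventually nonzero and its direction converges to that of $\xi_j-\xi_k$. The derivative of its penalty term in direction $-\xi$ thus tends to $-\infty$. The other inner terms do not change in this direction, and the remaining terms have bounded directional derivatives. This contradicts minimality.

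*Step 2.* The estimate $\hat\beta=\hat\beta^{(t+1)}$ satisfies (5). Comparing its objective with that of $\beta^*$ gives
$$D(Z\hat\beta)\le CNu_N^2+C\lambda\|Z\hat\beta-\eta^*\|.$$
Since $\lambda=o(Nu_N)$, (4) and (5) imply $\|\hat\beta-\beta^*\|\le Cu_N$. The hypotheses of Step 1 then hold again with the same constants. By induction, this bound holds in all later rounds.

*Step 3.* Consider a round whose input lengths on inner edges are at most $Cu_N$. Let $I$ be the sum of $\ell_e(\hat\beta)$ over inner edges. Averaging $\hat\beta$ within segments moves it by at most $CI$. This raises the loss by at most $CNu_NI$ and the between-segment penalty by at most $C\lambda I$. It lowers the inner penalty by at least $c_0\lambda I/u_N$. Since $Nu_N^2=o(\lambda)$ and $u_N\to0$, we must have $I=0$. Together with Step 2, this gives exact clustering.

On the space of configurations constant on segments, $Z$ is injective and $P_\ell$ is $C$-Lipschitz. Strong convexity of the loss there gives $\|\hat\beta-\hat\beta^{\rm or}\|\le C\lambda/N=o(N^{-1/2})$. ∎

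### S.3. Proof of Theorem 2

In the original units, the rescaled procedure uses the lengths
$$\ell_e(\beta)^2=(a_j-a_k)^2+\|\alpha_j-\alpha_k\|^2+\epsilon^{-2}\|g_j-g_k\|^2 .$$
For $g\in\mathbb R^d$, let $\beta[g]$ be the element of $\mathcal F$ whose slopes all equal $g$. Its lengths $\rho_e(g)$ do not depend on $\epsilon$. They have the form $\{\phi_e(g)^2+\|\alpha^*_j-\alpha^*_k\|^2\}^{1/2}$, where $\phi_e$ is affine with gradient $v_k-v_j$.

*A domination property.* We claim that there is $\Lambda\ge1$ such that, for every $\delta>0$, some $\sigma>0$ has the following property. For every $g$ there is $g_0$ with
$$\rho_e(g_0)\le\min\{\Lambda,\ (1+\delta)(\rho_e(g)-\sigma)_+\}\quad\text{for all }e.\tag{6}$$

The hyperplanes $\phi_e=0$ cut $\mathbb R^d$ into finitely many closed polyhedra. None contains a line, because the gradients span $\mathbb R^d$. Let $G$ be the convex hull of all their vertices. A point $g$ of one polyhedron is a convex combination $g'$ of its vertices plus a recession direction. Every $|\phi_e|$ is nondecreasing along that direction, so $\rho_e(g')\le\rho_e(g)$. It therefore suffices to treat $g\in G$.

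Let $\Lambda\ge1$ bound all $\rho_e$ on $G$. For each $g_0\in G$, continuity gives (6) on a neighborhood of $g_0$ for some $\sigma>0$; edges with $\rho_e(g_0)=0$ satisfy it trivially. A finite subcover of $G$ proves the claim.

*Induction over rounds.* Put
$$w_0=\min(1,\min_ew_e),\qquad H=1+\Lambda\sum_ew_e,\qquad \delta=\frac{w_0}{4H},$$
and take the corresponding $\sigma$. Let $N$ be large enough that $D(\eta^*)\le\lambda w_0/4$. We show that, for all $t\ge1$,
$$D(Z\hat\beta^{(t)})\le\lambda,\qquad \max_e\ell_e^{(t)}\le2\Lambda.\tag{7}$$

Suppose that $t=0$, or that (7) holds at $t$. Let $J(\beta)=D(Z\beta)/\lambda+P_{\ell^{(t)}}(\beta)$. Then $J(\hat\beta^{(t+1)})\le H$. For $t=0$ this follows by comparison with any $\beta[g]$, $g\in G$, and for $t\geq1$ by comparison with $\hat\beta^{(t)}$.

Consequently $D(Z\hat\beta^{(t+1)})\le H\lambda$ and $\ell^{(t+1)}_e\le2\Lambda H/w_0$. All slopes of $\hat\beta^{(t+1)}$ thus lie within $2M\Lambda H\epsilon/w_0$ of its slope $g$ at node 1. For $\epsilon$ small and $N$ large, neither depending on $t$, the coordinates $(a_j,\alpha_j)$ of $\hat\beta^{(t+1)}$ are within $\sigma/2$ of those of $\beta[g]$. Hence $\ell^{(t+1)}_e\ge(\rho_e(g)-\sigma)_+$, and (6) supplies $g_0$ with
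$$\rho_e(g_0)\le\min\{\Lambda,\ell_e^{(t+1)}\}+\delta\ell_e^{(t+1)} .$$
The inequality $J(\hat\beta^{(t+1)})\le J(\beta[g_0])$ now gives
$$\frac{D(Z\hat\beta^{(t+1)})}{\lambda}+\sum_ew_e\frac{(\ell_e^{(t+1)}-\Lambda)_+}{\ell_e^{(t)}}\le\frac{w_0}4+\delta H=\frac{w_0}2 .$$
So $D(Z\hat\beta^{(t+1)})\le\lambda$ and $\ell_e^{(t+1)}\le\Lambda+\ell_e^{(t)}/2\le2\Lambda$, which proves (7).

By (7), any two slopes differ by at most $2M\Lambda\epsilon$ in every round. The statement about $Z\hat\beta^{(t)}$ follows from (7) and (4). ∎

### S.4. Proof of Theorem 3

We first solve the noise-free iteration. On $\mathcal F$ the $\alpha$ coordinates are constant and can be dropped. Node $j$ then lies on the line through its true coefficient vector with direction $n_j=\pm(-\sin\theta_j,\cos\theta_j)$. Choose the common sign so that $\langle b_2-b_1,n_m\rangle=\Delta\cos h_m$.

Each round finds a weighted shortest path that visits these lines in order. The recursion below is Snell's law for that path (compare Mitchell and Papadimitriou 1991).

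**Step 1: the second segment is always recovered.** Put $\Omega_1=\theta_{m+1}-\theta_1$ and $\Omega_2=\theta_M-\theta_{m+1}$. By (C), $\Omega_1<\Omega_2<\pi-\Omega_1$. Thus $\Omega_1<\pi/2$ and $\sin\Omega_1<\sin\Omega_2$.

Suppose that $\beta\in\mathcal F$ has $\beta_{m+1}=b_2+rn_{m+1}$. The edges beyond node $m+1$ have total length at least $|r|\sin\Omega_2$, the distance from $\beta_{m+1}$ to the last line.

For $j\le m+1$, let $\xi_j$ be the point where the perpendicular from $n_{m+1}$ to $\mathbb Rn_1$ meets $\mathbb Rn_j$. These points occur in order on a segment of length $\sin\Omega_1$. Replace $\beta_j$ by $\beta_j-r\xi_j$ for $j\le m+1$, and by $b_2$ for $j>m+1$. The result lies in $\mathcal F$, and $P$ falls by at least $|r|(\sin\Omega_2-\sin\Omega_1)$.

Every solution of round 1 therefore has $r=0$, and hence $\beta_j=b_2$ for all $j>m$. These nodes remain fused in later rounds. There are at least two of them, so they remain at $b_2$.

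**Step 2: an exact recursion.** Write $\beta_j=b_1+r_jn_j$ for $j\le m$, and set $r_{m+1}=\Delta$. Edge $j=\{j,j+1\}$ has length
$$\ell_j=(r_j^2+r_{j+1}^2-2r_jr_{j+1}\cos h_j)^{1/2}.$$
Give the edges finite positive weights $\gamma_j$. By homogeneity, the least cost of edges $1,\dots,j$ given $r_{j+1}$ is $A_j|r_{j+1}|$, where $A_0=0$ and
$$A_j=\min_q\Big\{A_{j-1}|q|+\gamma_j\sqrt{1+q^2-2q\cos h_j}\Big\}.$$
The function in braces is strictly convex. Its minimizer $q_j$ determines the unique solution through $r_j=q_jr_{j+1}$. Differentiation gives two cases.

- If $A_{j-1}\ge\gamma_j\cos h_j$, then $q_j=0$ and $A_j=\gamma_j$. We say that edge $j$ is *released*. Nodes $1,\dots,j$ then equal $b_1$.
- Otherwise, define $\psi_j\in[0,\pi/2-h_j)$ by $\sin\psi_j=A_{j-1}/\gamma_j$. Then $A_j=\gamma_j\sin(\psi_j+h_j)$ and
$$q_j=\frac{\cos(\psi_j+h_j)}{\cos\psi_j},\qquad \ell_j=\frac{r_{j+1}\sin h_j}{\cos\psi_j}=\frac{r_j\sin h_j}{\cos(\psi_j+h_j)}.\tag{8}$$

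In round 1 all $\gamma_j=1$, so $\psi_j=h_1+\dots+h_{j-1}$. Since $h_1+\dots+h_{m-1}<\pi/2$, only edge $m$ can be released, and it is released exactly when $\omega\ge\pi/2$. Otherwise $A_m=\sin\omega$, and the product of the $q_j$ telescopes to give $r_1=\Delta\cos\omega$. Lemma 1 proves part 1.

Now take any configuration with all $q_j\in(0,1]$. It is described by (8) with angles $\psi_j\in[-h_j/2,\pi/2-h_j)$. Reweight it by $\gamma_j=1/\ell_j$, and put $B_j=A_jr_{j+1}$, using the new weights and the current radii. The current configuration has weighted cost one on each edge, so $B_j\le j$. Marking the next round by $+$, we obtain
$$\sin\psi_j^+=\frac{B_{j-1}\sin h_j}{\cos(\psi_j+h_j)},\tag{9}$$
unless the right side is at least $\cos h_j$, in which case edge $j$ is released. We also use
$$2\sin\psi\cos(\psi+h_j)=\sin(2\psi+h_j)-\sin h_j\le1-\sin h_j,\tag{10}$$
with equality at $\bar\psi_j=\pi/4-h_j/2$.

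**Step 3: a trapping region when $\kappa\le1$.** By (C) and $\kappa\le1$,
$$2(h_1+\dots+h_{m-1})+h_m\le(2m-2)\arcsin\frac1{2m-3}+\arcsin\frac1{2m-1}.$$
The right side decreases in $m$ and is less than $1.561<\pi/2$ at $m=3$. Hence $\omega<\pi/2$, and round 1 lies in the interior of the box
$$\mathcal K=\prod_{j\le m}[-h_j/2,\ \bar\psi_j].$$

The condition $\kappa\le1$ says that $2(j-1)\sin h_j\le1-\sin h_j$ for all $j$. On $\mathcal K$, by the equality case of (10), the right side of (9) is therefore at most
$$\frac{(j-1)\sin h_j}{\cos(\bar\psi_j+h_j)}\le\sin\bar\psi_j<\cos h_j .$$
So no edge is released, and the update maps $\mathcal K$ into itself. If $\kappa<1$, it maps $\mathcal K$ into its interior.

On $\mathcal K$,
$$1\ge q_j\ge\tan\Big(\frac\pi4-\frac{h_j}2\Big)=\exp\Big(-\int_0^{h_j}\sec u\,du\Big).$$
Since $\sec$ is increasing, $r_j\ge\Delta\tan(\pi/4-\omega/2)$ for all $j\le m$. Applying Lemma 1 round by round proves (2) for fixed $t$.

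**Step 4: all rounds at once when $\kappa<1$.** Identify $\mathcal K$ with the corresponding compact subset of $\mathcal F$. Let $U$ be its closed $\delta$-neighborhood in the full parameter space. For $\beta\in U$ and $\delta$ small, the weights $1/\ell_j(\beta)$ with $j\le m$ are bounded and within $O(\delta)$ of those of a point of $\mathcal K$. The weights with $j>m$ are at least $1/(2\delta)$.

For small $\delta$, the replacement in Step 1 therefore shows that the noise-free solution equals $b_2$ on the second segment. The recursion of Step 2 is continuous in the remaining weights, and it maps $\mathcal K$ into a compact subset of the interior of the box. Thus, for small $\delta$, the noise-free update of every $\beta\in U$ is unique and lies in $\mathcal K$.

It follows that the update (1) maps $U$ into $U$ for all large $N$. Otherwise we could choose a convergent sequence of points of $U$ with images outside $U$, whereas Lemma 1 says that these images converge to a point of $\mathcal K$. Round 1 eventually lies in $U$, so all rounds do. Letting $\delta\downarrow0$ completes part 2.

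**Step 5: an edge is released when $\kappa>1$.** Suppose that no edge is ever released. Then $\omega<\pi/2$ and all radii stay positive. We first show that $B_j\to j$ for each $j$ as the rounds proceed.

Put $x_i=\ell_i/r_{j+1}$ for $i\le j$, and let $\Pi_j=\prod_{i\le j}x_i$. By the arithmetic–geometric mean inequality,
$$j\ge B_j=\sum_{i\le j}\frac{x_i^+}{x_i}\ge j\,\Big(\frac{\Pi_j^+}{\Pi_j}\Big)^{1/j}.$$
This is a normalized form of the log-sum descent in Candès, Wakin, and Boyd (2008). If $q_1,\dots,q_j$ stay bounded away from zero, then so does the nonincreasing sequence $\Pi_j$, and hence $B_j\to j$.

Now $q_1=\cos h_1$ in every round. Since edge $j+1$ is not released, (8) and (9) give
$$q_{j+1}\ge\cos(\psi_{j+1}+h_{j+1})>B_j\tan h_{j+1}.$$
Induction on $j$ therefore shows that $B_j\to j$ for all $j$.

Choose $j$ with $(2j-1)\sin h_j>1$. Then $j\ge2$, so $\psi_j>0$. By (9) and (10),
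$$\frac{\sin\psi_j^+}{\sin\psi_j}\ge\frac{2B_{j-1}\sin h_j}{1-\sin h_j}\longrightarrow\frac{2(j-1)\sin h_j}{1-\sin h_j}>1 .$$
Thus $\sin\psi_j$ grows without bound, a contradiction. Let $t_0$ be the first round with a release.

**Step 6: the release reaches the boundary.** Fix $j$ with $h_j\ge h_{j-1}$. We claim that $\gamma_{j-1}\ge\gamma_j$ in all rounds up to $t_0$. This is true in round 1. If it is true in a round without a release, then
$$\sin\psi_j=\frac{\gamma_{j-1}}{\gamma_j}\sin(\psi_{j-1}+h_{j-1})\ge\sin\psi_{j-1},$$
and (8) gives
$$\frac{\ell_j}{\ell_{j-1}}=\frac{\sin h_j\,\cos\psi_{j-1}}{\sin h_{j-1}\cos(\psi_j+h_j)}\ge1 .$$
So it is true in the next round.

If edge $j-1$ is released in round $t_0$, then $A_{j-1}=\gamma_{j-1}\ge\gamma_j$, and edge $j$ is released too. By (C), nodes $1,\dots,m-1$ therefore equal $b_1$ in round $t_0$. So does node $m$ if $h_m\ge h_{m-1}$.

Since $m-1\ge2$, the fused nodes stay at $b_1$. Later noise-free problems have at most the variable $r_m$ free, and they are strictly convex in it because $h_m>0$. Lemma 1 gives the consistency in part 3, and Lemma 2 gives the oracle property.

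**Step 7: the number of rounds is unbounded.** Take designs satisfying (C) with $h_1=\dots=h_m=h$. When $(2m-1)\sin h=1$, Step 3 shows that no edge is ever released. The inequalities excluding a release in the first $t$ rounds are strict and continuous in $h$. They persist when $h$ is increased slightly, which makes $\kappa>1$. Lemma 1 proves part 4. ∎

### S.5. Proof of Corollary 1

By reflection, take $c<0$. For large $M$ we have $v_m<c\le v_{m+1}<0$, and (C) holds. Moreover, $h_m=\arctan c-\theta_m$, so $\omega=\arctan R-\arctan|c|<\pi/2$.

Let $s=2R/(M-1)$ be the spacing. As $M\to\infty$, we have $ms\to R-|c|$ and $h_{m-1}\sim s/(1+c^2)$, while $h_m\le\{1+o(1)\}s/(1+c^2)$. The maximum defining $\kappa$ is attained at $m-1$ or $m$, so
$$\kappa\to\frac{2(R-|c|)}{1+c^2}.$$
This limit exceeds one if $(1+|c|)^2<2R$ and is less than one if $(1+|c|)^2>2R$. Apply Theorem 3. ∎

### S.6. Proof of Theorem 4

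If a circuit $Q$ lies inside one segment, then $R_Q(\eta^*)=0$. Hence $\ell_e^{(0)}\le u_N$ on inner edges. Every circuit containing any other edge meets two segments, so the lengths of those edges are bounded away from zero. Lemma 2 gives the oracle property. The hypotheses are invariant under invertible affine changes of the features.

It remains to check the almost-everywhere claim. Let $Q$ meet a segment $S$ without being contained in it. The sum $\sum_{j\in Q}\mu_j^Q\eta^*_{j1}$ is a linear form in $(b_1,\dots,b_K)$. Its coefficient on the intercept and slopes of $S$ is $\sum_{j\in Q\cap S}\mu_j^Q(1,v_j)$. This vector is nonzero, because a proper subset of a circuit is affinely independent. The exceptional coefficients therefore lie in a finite union of hyperplanes. ∎
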